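\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Verification and Uniqueness in Stochastic Control with\\
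Arbitrary Dependence on the Path of the Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic control problems whose drift, volatility and costs depend
on the path of the control, which is constrained to an arbitrary set. As
functions of the state path, the coefficients are Lipschitz with linear growth
and the costs are uniformly continuous on bounded sets with polynomial growth,
all uniformly in the control. We assume no ellipticity and no continuity in
time or in the control. Viscosity solutions of the Hamilton-Jacobi-Bellman
equation are defined by expansions along continuations of a path. We prove that
the value functional is the largest subsolution, and the infimum of the
supersolutions that blow up along Zeno sequences of controls. The comparison
principle holds if and only if there are no such sequences. Thus it holds for
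measurable and for right-continuous controls, whereas for c\`adl\`ag controls
even classical solutions need not be unique. Existence holds when short pieces
of the control have a small effect, as for delays with continuous data and a
compact action set. For Borel problems we also prove the Dynamic Programming
Principle at stopping times.
\end{abstract}

\section{Introduction}

In many control problems a decision keeps acting long after it has been taken.
Advertising with carryover, loans repaid after a fixed period and tariffs based
on peak consumption are examples. The state and the cost then have the form
\[
dx_s=b(s,X,A)\,ds+\sigma(s,X,A)\,dw_s,\qquad
J=\bE\Big[g(X,A)+\int_t^T f(s,X,A)\,ds\Big],
\]
where $X$ and $A$ are the paths of the state $x$ and of the control $\al$. A
simple instance is the drift $\al_s-\al_{s-\tau}$. The value functional
$V=\inf J$ depends on the past $Y_t$ of the state and on the past $Z_t$ of the
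control.

For c\`adl\`ag controls with values in a set $\cA$, Saporito \cite{Sap} proved
a Dynamic Programming Principle (DPP) at deterministic times and derived the
Hamilton-Jacobi-Bellman (HJB) equation
\begin{equation}\label{eq:hjb}
\inf_{a\in\cA}\Big\{\Delta_tV(Y_t,Z_t^{a-z_t})
+H(Y_t,Z_t,\Delta_xV,\Delta_{xx}V,a)\Big\}=0,\qquad V|_{t=T}=g.
\end{equation}
Its unusual feature is that the time derivative lies inside the infimum. His
Verification Theorem says that a smooth solution is a lower bound for the cost,
and that it equals the value if some admissible control attains the infimum
along its own trajectory. Existence and uniqueness of viscosity solutions were
left open.

Our main contribution is a Verification Theorem that needs neither smoothness
nor a minimizing control, and that has a converse. The control paths range over
an arbitrary set $\cZ$. We call $\cZ$ \emph{complete} if every increasing
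sequence of initial segments of its elements is contained in a single element;
a sequence that violates this is a \emph{Zeno sequence}.
Theorem~\ref{thm:ver} states the following.
\begin{itemize}
\item $V$ is the largest viscosity subsolution. It is also the infimum of the
viscosity supersolutions that tend to $+\infty$ along Zeno sequences.
\item Every subsolution lies below every supersolution if and only if $\cZ$ is
complete. In that case every viscosity solution equals $V$.
\end{itemize}
The semisolutions need only be semicontinuous from the left in time along each
path. C\`adl\`ag paths are not complete, and Proposition~\ref{prop:zeno} gives
a nonzero bounded classical solution of \eqref{eq:hjb} with zero data. So the
minimizing control cannot simply be dropped from the theorem of \cite{Sap}. It
can be dropped once the controls are no longer required to have left limits.

On $b$ and $\sigma$ we impose the Lipschitz and growth conditions of
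\cite{Sap}. Unlike \cite{Sap}, we require the costs to have polynomial growth
and to be uniformly continuous on bounded sets of state paths. All bounds are
uniform in the control, so linear-quadratic problems with unbounded actions are
not covered. The volatility may be controlled and degenerate, and the data need
not be continuous, or even measurable, in the control path.

When only the path of the state enters, uniqueness of viscosity solutions was
proved by Zhou \cite{Zhou} and by Cosso, Gozzi, Rosestolato and Russo
\cite{CGRR}; Keller \cite{Kel} gave an approach through viability. For linear
delay in the control, Gozzi and Masiero \cite{GM} proved a verification theorem
under a partial smoothing property, and de Feo \cite{deF} proved uniqueness of
viscosity solutions of an equation lifted to a Hilbert space. For more general
dependence on the control path, the value was represented by a backward
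equation in \cite{BCFP}. Moon \cite{Moon} showed that the values of zero-sum
games with data Lipschitz in the control paths are viscosity solutions, and
left uniqueness open. For the DPP by measurable selection, see \cite{ET}. We
know of no earlier comparison theorem for general dependence on the control
path. Our notion of solution differs from those of \cite{Zhou,CGRR,Moon}, and
we make no claim about uniqueness in their sense.

The proof turns a supersolution into a finite random tree whose increments have
nearly the right conditional moments. It then shows that no such tree does
appreciably better than the value. Several ingredients are borrowed. Expansions
along continuations come from the first-order theory of Lukoyanov \cite{Luk},
and integrating the Hamiltonian in time from \cite{LP}. The functional
$\Upsilon$ below is a variant of Zhou's gauge, and we use it in a
Borwein--Preiss iteration \cite{BP} as he does \cite{Zhou}. The separation
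argument is in the spirit of \cite{FV,KS}. The moment conditions are a form of
local consistency \cite{KD}, and mollifying a discrete value function is
Krylov's method \cite{Kry}. To dispense with regularity in the control, we move
only forward along control paths, and we mollify only in space, with a kernel
that dominates its own derivatives.

The next subsection fixes the notation. Section~\ref{sec:control} formulates
the problem and proves the DPP, Theorem~\ref{thm:dpp}. Section~\ref{sec:hjb}
contains the Verification Theorem. Delays are treated in
Section~\ref{sec:delay} and games, briefly, in Section~\ref{sec:games}.

\subsection{A Short Review of Paths and Functional Derivatives}

Fix $T>0$. Paths are written in capitals and their values in lower case. State
paths belong to $\cC=C([0,T];\bR^n)$, with the supremum norm $\|\cdot\|$, and
$Y_t$ is the path $Y$ stopped at $t$. Control paths belong to the Polish space
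$L^0$ of classes of Borel maps $[0,T]\to\bR^k$, with convergence in measure.
When a value $z_s$ is needed we take the approximate right limit, or a fixed
default action if there is none. For right-continuous paths this is the usual
value. We write $Z\sim_tZ'$ if $Z=Z'$ a.e.\ on $[0,t]$. The path
$Z\otimes_tZ'$ follows $Z$ before $t$ and $Z'$ from $t$ on. For matrices,
$\gamma:\gamma'=\operatorname{trace}(\gamma\gamma')$.

Dupire's calculus \cite{Dup,CF} is needed only to read \eqref{eq:hjb}. There
$Z_t$ is a c\`adl\`ag path on $[0,t]$, and $Z_t^h$ is obtained by adding $h$ to
its last value. The operator $\Delta_x$ differentiates in the last value of the
state path, and $\Delta_t$ is the right derivative along the constant extension
of both paths. The distance $d_\Lambda$ between two paths is the difference of
their lengths plus the uniform distance between their constant extensions. A
functional is in $\bC^{1,2}$ if it and its derivatives
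$\Delta_t,\Delta_x,\Delta_{xx}$ are $d_\Lambda$-continuous and bounded on
bounded sets. It is \emph{predictable} if it does not depend on the last value
of the control.

We use two facts from descriptive set theory. First, on standard Borel spaces,
a Borel function that is constant on the fibres of a Borel map is a Borel
function of that map; this follows from Lusin's separation theorem
\cite[Theorem 14.7]{Kec}. Second, lower semianalytic functions include the
Borel ones and are universally measurable. They are preserved by sums,
pointwise limits, Borel substitutions, integration against Borel kernels and
infima over the sections of an analytic set
\cite[Lemma 7.30, Propositions 7.47 and 7.48]{BS}.

\section{Main results}

\subsection{Stochastic Control with Arbitrary Path-Dependence in the
Control}\label{sec:control}

Let $\cZ\subset L^0$ be any nonempty set. The data are functions $b,\sigma,f$
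on $[0,T)\times\cC\times\cZ$, with values in $\bR^n$, $\bR^{n\times d}$ and
$\bR$, and a real function $g$ on $\cC\times\cZ$. Call a family of functions on
$\cC$ \emph{regular} if its members have a common bound $K(1+\|Y\|)^m$ and a
common modulus of continuity on each bounded set. We assume throughout:
\begin{itemize}
\item[(A1)] For $\varphi=b,\sigma,f$, the map $\varphi(\cdot,Y,Z)$ is Borel,
and $\varphi(s,Y,Z)=\varphi(s,Y_s,Z')$ whenever $Z\sim_tZ'$ for some $t>s$.
\item[(A2)] For $\varphi=b,\sigma$, we have $|\varphi(s,Y,Z)|\le K(1+\|Y\|)$
and $|\varphi(s,Y,Z)-\varphi(s,Y',Z)|\le K\|Y-Y'\|$.
\item[(A3)] The functions $f(s,\cdot,Z)$ and $g(\cdot,Z)$ form a regular
family.
\end{itemize}
A \emph{Borel part} is a Borel subset of $L^0$, contained in $\cZ$, on which
the data are jointly Borel. Every finite subset of $\cZ$ is one. The problem is
\emph{Borel} if $\cZ$ itself is one.

Let $w$ be a $d$-dimensional Brownian motion with respect to a filtration
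$(\cF_s)$ that satisfies the usual conditions. The set $\bA(t,Z)$ of admissible
controls consists of the progressively measurable processes $\al$ whose path
$A$ lies a.s.\ in some fixed Borel part and satisfies $A\sim_tZ$. By (A1) and
the first fact above, the coefficients evaluated along $A$ are progressively
measurable. Hence
\begin{equation}\label{eq:sde}
dx_s=b(s,X,A)\,ds+\sigma(s,X,A)\,dw_s\quad(s>t),\qquad X_t=Y_t,
\end{equation}
has a unique solution $X=X^{t,Y,\al}$. We set
\[
J(t,Y,\al)=\bE\Big[g(X,A)+\int_t^Tf(s,X,A)\,ds\Big],\qquad
V(t,Y,Z)=\inf_{\al\in\bA(t,Z)}J(t,Y,\al).
\]
The standard estimates hold uniformly in $\al$: for $q\ge2$ and
$t\le r\le s$,
\begin{equation}\label{eq:est}
\bE\|X_s-X_r\|^q\le C_q(1+\|Y\|)^q(s-r)^{q/2},\qquad
\bE\|X^{t,Y,\al}-X^{t,Y',\al}\|^2\le C\|Y-Y'\|^2.
\end{equation}
Thus the families $J(t,\cdot,\al)$ and $V(t,\cdot,Z)$ are regular.

We approximate $V$ by letting the controller commit to a deterministic piece of
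path on each step of a partition $\pi$ of $[0,T]$. Put $V^\pi(T,\cdot)=g$ and,
if $r$ is the first point of $\pi$ after $t$,
\begin{equation}\label{eq:rec}
V^\pi(t,Y,Z)=\inf_{Z'\in\cZ,\ Z'\sim_tZ}
\bE\Big[\int_t^rf(s,X^{t,Y,Z'},Z')\,ds+V^\pi(r,X^{t,Y,Z'},Z')\Big].
\end{equation}
Given $t$, we list it with the later points of $\pi$ as $t=t_0<\dots<t_N=T$. We
write $h_i=t_{i+1}-t_i$, and $|\pi|$ for the mesh. A control in $\bA(t,Z)$ is
\emph{$\pi$-simple} if $A$ takes finitely many values and each
$A|_{[0,t_{i+1}]}$ is a measurable function of $(w_s-w_t)_{t\le s\le t_i}$.

\begin{lemma}\label{lem:simple}
$V^\pi(t,Y,Z)$ is the infimum of $J(t,Y,\al)$ over the $\pi$-simple controls.
In particular $V\le V^\pi$, and the functions $V^\pi(t,\cdot,Z)$, for all
$\pi,t,Z$, form a regular family.
\end{lemma}

\begin{proof}
By induction on $N$ we may assume the assertion at $t_1,\dots,t_N$. Let
$d_i(Y',Z')\ge0$ be the expectation in \eqref{eq:rec} at $(t_i,Y',Z')$ minus
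$V^\pi(t_i,Y',Z')$. It depends on $Z'$ only through $Z'|_{[0,t_{i+1}]}$, and it
is continuous in $Y'$ for $i\ge1$. Conditioning at each $t_i$ gives, for a
$\pi$-simple control,
\[
J(t,Y,\al)-V^\pi(t,Y,Z)=\sum_i\bE\,d_i(X_{t_i},A)\ge0.
\]
To make the sum small, start with a path for which $d_0<\eps$ and revise it at
$t_1,t_2,\dots$ as follows. Let $Z'$ be one of the finitely many paths in use
just before $t_i$. The open sets $\{d_i(\cdot,Z'')<\eps\}$, $Z''\sim_{t_i}Z'$,
cover $\cC$, so a sequence of them does. If $X_{t_i}$ lies in one of the first
$M$ sets, switch to the path of the first such set; otherwise keep $Z'$. By
dominated convergence, $\bE\,d_i<2\eps$ for large $M$.
\end{proof}

The next lemma bounds from below the cost of any process that has roughly the
right conditional moments. It concerns \emph{bounded data}. By this we mean
that $b,\sigma,f,g$ are bounded and that a single modulus of continuity works
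in (A3) on all of $\cC$.

Fix $(t,Y,Z)$ with $t<T$, and $|\pi|\le\kappa\le1$. Define coarse times by
$s_0=t$, with $s_{j+1}$ the first $t_i\ge(s_j+\kappa)\wedge T$. There are at
most $T/\kappa+1$ coarse intervals, each of length at most $2\kappa$. For
$s\ge t$, let $I_sX$ agree with $X$ on $[0,t]$, interpolate $X$ linearly
between the coarse times up to $s$, and be constant after the last of them. The
\emph{frozen data} $\varphi(s,I_sX,Z)$ and $g(I_TX,Z)$ satisfy (A1)--(A3) on
$[t,T]$ with the same constants and moduli. Let $\widehat V^\pi$ be given by
\eqref{eq:rec} for these data.

\begin{definition}\label{def:chain}
A \emph{chain with constant $L$} is a random triple $(X,\widetilde X,A)$, on a
space with a complete filtration $(\cG_i)_{i\le N}$, with the following
properties. The paths $X,\widetilde X\in\cC$ agree with $Y$ on $[0,t]$. The
path $A\sim_tZ$ lies in a fixed Borel part. The restriction of the triple to
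$[0,t_i]$ is $\cG_i$-measurable. Finally, put $\bE_i=\bE[\,\cdot\mid\cG_i]$
and, for $s\in[t_i,t_{i+1}]$,
\[
\xi_s=\begin{pmatrix}x_s-x_{t_i}\\ \tilde x_s-\tilde x_{t_i}\end{pmatrix},
\qquad
B_s=\begin{pmatrix}b(s,X,A)\\ b(s,I_s\widetilde X,A)\end{pmatrix},\qquad
\Sigma_s=\begin{pmatrix}\sigma(s,X,A)\\
\sigma(s,I_s\widetilde X,A)\end{pmatrix}.
\]
Then, with integrals and supremum over $[t_i,t_{i+1}]$,
\begin{equation}\label{eq:chain}
\begin{gathered}
\Big|\bE_i\Big[\xi_{t_{i+1}}-\int B_s\,ds\Big]\Big|
+\Big|\bE_i\Big[\xi_{t_{i+1}}\xi_{t_{i+1}}^T
-\int\Sigma_s\Sigma_s^T\,ds\Big]\Big|\le Lh_i^{3/2},\\
\bE_i\sup_s|\xi_s|^4\le Lh_i^2.
\end{gathered}
\end{equation}
\end{definition}

For bounded data every admissible control gives a chain: let $X$ and
$\widetilde X$ solve \eqref{eq:sde} with the original and the frozen data. Its
constant does not depend on the control, on $\pi$ or on $\kappa$.

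\begin{lemma}\label{lem:chain}
Let the data be bounded and let $L,\eps>0$. There are $0<h_*\le\kappa\le1$ such
that, if $|\pi|\le h_*$, every chain with constant $L$ satisfies
\[
\bE\Big[g(X,A)+\int_t^Tf(s,X,A)\,ds\Big]\ge V^\pi(t,Y,Z)-\eps.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: freezing.} Let
$O=\max_j\sup_{s_j\le s\le s_{j+1}}|x_s-x_{s_j}|$. By \eqref{eq:chain}, each
increment $x_{t_{i+1}}-x_{t_i}$ is a term bounded by $Ch_i$ plus a martingale
difference with $L^4$ norm at most $Ch_i^{1/2}$. The inequalities of Burkholder
and Minkowski, with the last bound in \eqref{eq:chain}, show that the supremum
over one coarse interval has fourth moment at most $C\kappa^2$. Hence
$\bE O^4\le C\kappa$.

Let $D_i=\max_{l\le i}|x_{t_l}-\tilde x_{t_l}|$. Then
$\|X_s-I_s\widetilde X\|\le D_i+2O$ for $t_i\le s<t_{i+1}$, and also for $s=T$
with $i=N$. By (A2) and \eqref{eq:chain}, the increment $\delta_i$ of
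$x-\tilde x$ over the $i$th step satisfies
\[
|\bE_i\delta_i|\le Ch_i\bE_i[D_i+O]+Ch_i^{3/2},\qquad
\bE_i|\delta_i|^2\le Ch_i\bE_i[D_i^2+O^2]+Ch_i^{3/2}.
\]
Doob's inequality gives $\bE D_l^2\le C\sum_{i<l}h_i\bE D_i^2+C\kappa^{1/2}$,
and Gronwall's lemma gives $\bE(D_N+2O)^2\le C\kappa^{1/2}$. So the cost of
$(X,A)$ and the frozen cost of $(\widetilde X,A)$ differ by an amount that
tends to $0$ with $\kappa$, uniformly in $\pi$ and in the chain. Applied to
simple controls, this gives the same conclusion for $V^\pi-\widehat V^\pi$ at
$(t,Y,Z)$. Fix $\kappa$ so that both errors are at most $\eps/3$.

\emph{Step 2: the frozen cost is at least $\widehat V^\pi(t,Y,Z)-\eps/3$.}
Replace $\cZ$ by the Borel part that carries $A$, with $Z$ added. This can only
increase $\widehat V^\pi$, and it changes none of the constants below.

On a coarse interval $[s_j,s_{j+1}]$, regard $P=I_{s_j}\widetilde X$ as a
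parameter. For a control path $Z'$, let $\beta_i,a_i,F_i$ be the integrals of
$b,\sigma\sigma^T,f$ at $(s,P,Z')$ over $[t_i,t_{i+1}]$. Put
$\cL_i=\beta_i\cdot\nabla+\frac12a_i:\nabla^2$, so that $e^{\cL_i}$ is an
average over Gaussian translations. When $t_i=s_{j+1}$, let $U_i(y,Z')$ be the
value of $\widehat V^\pi(s_{j+1},\cdot,Z')$ at the path that follows $P$ until
$s_j$ and then moves linearly to $y$. For $s_j\le t_i<s_{j+1}$ set
\[
U_i(\cdot,Z'')=\inf_{Z'\sim_{t_i}Z''}
\big\{F_i+e^{\cL_i}U_{i+1}(\cdot,Z')\big\}.
\]
At time $s_{j+1}$, $\widehat V^\pi$ depends on the state path only through its
image under $I_{s_{j+1}}$. Hence \eqref{eq:rec} gives
$U_i(\tilde x_{t_i},A)=\widehat V^\pi(t_i,\widetilde X,A)$. By
Lemma~\ref{lem:simple} and \eqref{eq:est} at $s_{j+1}$, and by the recursion,
the $U_i$ have a bound and a modulus of continuity in $y$ that are independent
of $\pi,P,Z'$. They are lower semianalytic in $(P,y,Z'|_{[0,t_i]})$.

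Let $\rho$ be the probability density proportional to
$\exp(-\sqrt{1+|y|^2/\lambda^2})$, and let $\bar U_i=\rho*U_i$. Fix $\lambda>0$
so small that $2(T/\kappa+1)\sup|\bar U_i-U_i|\le\eps/6$ for all $\pi$ and $i$.
Constants may now depend on $\lambda$. Since
$|\nabla\rho|+|\nabla^2\rho|\le C\rho$, the kernel $\rho-\cL_i\rho$ is
nonnegative when $|\pi|$ is small. For every $Z'$ the function
$F_i+e^{\cL_i}U_{i+1}-U_i$ is nonnegative. Convolving the two gives
\[
F_i+(1-\cL_i)e^{\cL_i}\bar U_{i+1}\ge\bar U_i-\cL_i\bar U_i.
\]
Now $(1-\cL_i)e^{\cL_i}=1-\int_0^1r\cL_i^2e^{r\cL_i}dr$, and the derivatives of
$\bar U_{i+1}$ up to order four are uniformly bounded. Therefore, for all $y$
and $Z'$,
\[
F_i+\bar U_{i+1}\ge\bar U_i-\cL_i\bar U_i-Ch_i^2.
\]
Evaluate this at $(\tilde x_{t_{i+1}},A)$ and expand in
$\zeta=\tilde x_{t_{i+1}}-\tilde x_{t_i}$:
\begin{align*}
F_i+\bar U_{i+1}(\tilde x_{t_{i+1}},A)-\bar U_i(\tilde x_{t_i},A)
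&\ge\nabla\bar U_i\cdot(\zeta-\beta_i)
+\tfrac12\nabla^2\bar U_i:(\zeta\zeta^T-a_i)\\
&\quad-C(|\zeta|^3+h_i|\zeta|+h_i^2).
\end{align*}
The derivatives are taken at $(\tilde x_{t_i},A)$, so they are bounded and
$\cG_i$-measurable. By \eqref{eq:chain}, the right side has expectation at
least $-Ch_i^{3/2}$. Sum over all steps, and replace $\bar U$ by $U$ at both
ends of each coarse interval. The frozen cost is then at least
$\widehat V^\pi(t,Y,Z)-\eps/6-C|\pi|^{1/2}$, and it remains to take $h_*$
small.
\end{proof}

General data are reduced to bounded ones as follows. Let $\Pi_R$ project each
value of a path onto the ball of radius $R$, and fix $K'\ge0$. The
\emph{truncated data} are $\varphi^R(s,Y,Z)=\varphi(s,\Pi_RY,Z)$ for
$\varphi=b,\sigma,f$, and
\[
g^R(Y,Z)=g(\Pi_RY,Z)-K'R^m\min\{1,(\|Y\|-R+2)^+\}.
\]
They are bounded data. For a given control, the original and truncated costs
agree on $\{\|X\|\le R-2\}$. By \eqref{eq:est}, the complement of this event
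has probability $O(R^{-q})$ for every $q$. Hence, at a fixed $(t,Y,Z)$,
\begin{equation}\label{eq:trunc}
\eps_R:=\sup_{\al\in\bA(t,Z)}|J^R-J|\xrightarrow[R\to\infty]{}0,\qquad
|V^{R,\pi}-V^\pi|\le\eps_R.
\end{equation}

\begin{theorem}[Dynamic Programming Principle]\label{thm:dpp}
Assume \textup{(A1)--(A3)}.
\begin{itemize}
\item[(i)] $V^\pi\to V$ pointwise as $|\pi|\to0$. Thus $V$ is the infimum of
$J$ over simple controls and does not depend on the filtration.
\item[(ii)] Let $\al\in\bA(t,Z)$, $X=X^{t,Y,\al}$, and let
$t\le\theta_1\le\theta_2\le T$ be stopping times. Suppose that the problem is
Borel, or that $(A,\theta_1,\theta_2)$ takes finitely many values. Then
\[
\bE\,V(\theta_1,X,A)\le
\bE\Big[V(\theta_2,X,A)+\int_{\theta_1}^{\theta_2}f(s,X,A)\,ds\Big].
\]
\end{itemize}
In particular, for a Borel problem and any stopping times
$\theta^\al\in[t,T]$,
\[
V(t,Y,Z)=\inf_{\al\in\bA(t,Z)}
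\bE\Big[V(\theta^\al,X,A)+\int_t^{\theta^\al}f(s,X,A)\,ds\Big].
\]
\end{theorem}

\begin{proof}
(i) By Lemma~\ref{lem:chain} and \eqref{eq:trunc}, for small $|\pi|$ every
admissible control satisfies
$J\ge V^{R,\pi}-\eps-\eps_R\ge V^\pi-\eps-2\eps_R$. Since $V\le V^\pi$, the
claim follows.

(ii) Keep one path $Z'$ in \eqref{eq:rec} between two times $s\le r$ of $\pi$,
and let $|\pi|\to0$. This gives
\begin{equation}\label{eq:det}
V(s,Y',Z')\le
\bE\Big[V(r,X^{s,Y',Z'},Z')+\int_s^rf(u,X^{s,Y',Z'},Z')\,du\Big].
\end{equation}
We now make the two stopping times part of the control. Consider the class of
paths $(Z',1_{[r_1,T]},1_{[r_2,T]})$ with $Z'\in\cZ$ and $r_1\le r_2$, and put
\[
\Psi(s)=V(s\wedge r_2,Y',Z')-V(s\wedge r_1,Y',Z').
\]
Use the same $b,\sigma$, the running cost $f1_{[r_1,r_2)}$ and the terminal
cost $\Psi(T)$. These data satisfy (A1)--(A3), and $\Psi(s)$ depends only on
the paths up to time $s$. The increment of $\Psi$ over $[s,r]$ is the increment
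of $V$ over $[s,r]\cap[r_1,r_2]$. So \eqref{eq:det} and backward induction show
that $\Psi$ lies below every discrete value \eqref{eq:rec} of the enlarged
problem. By (i), it lies below the value of that problem. The cost of the
control $(\al,1_{[\theta_1,T]},1_{[\theta_2,T]})$ is therefore at least
$\Psi(t)=0$. This is the assertion, provided this control is admissible.

Admissibility is clear if it takes finitely many values. If the problem is
Borel, the law of $X^{s,Y',Z'}$ is a Borel function of $(s,Y',Z')$, so $V^\pi$
and $V$ are lower semianalytic. Hence the law of the enlarged path is carried
by a Borel subset of the enlarged class on which $\Psi(T)$ is Borel for each
$Y'$ in a countable dense set. By continuity in $Y'$, this subset is a Borel
part.

The last formula follows by applying (ii) to $(t,\theta^\al)$ and to
$(\theta^\al,T)$.
\end{proof}

\subsection{Viscosity Solutions of the Path-Dependent HJB
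Equation}\label{sec:hjb}

For $p\in\bR^n$ and a symmetric $n\times n$ matrix $\gamma$, let
\[
H(s,Y,Z,p,\gamma)=\tfrac12\sigma\sigma^T(s,Y,Z):\gamma+b(s,Y,Z)\cdot p
+f(s,Y,Z).
\]
The Hamiltonian in \eqref{eq:hjb} is $H(t,Y,Z\otimes_ta,p,\gamma)$. From now on
a \emph{functional} is a map $u$ on $[0,T]\times\cC\times\cZ$ such that
$u(t,Y,Z)=u(t,Y_t,Z')$ whenever $Z'\sim_tZ$.

A \emph{continuation} of $(t,Y,Z)$ is a point $(s,Y',Z')$ with $s>t$,
$Y'_t=Y_t$ and $Z'\sim_tZ$. For a continuation we write
\[
\delta=y'_s-y_t,\qquad \ell=s-t+\|Y'_s-Y_t\|^2,
\]
and
\[
\cR^{p,\gamma}u(s,Y',Z')=u(s,Y',Z')-u(t,Y,Z)-p\cdot\delta
-\tfrac12\delta\cdot\gamma\delta+\int_t^sH(r,Y_t,Z',p,\gamma)\,dr.
\]
The symbol $o(\ell)$ refers to $\ell\to0$, uniformly over the continuations
considered.

\begin{definition}\label{def:visc}
A real functional $u$ is a \emph{subsolution} if it is bounded above by a
polynomial in $\|Y\|$, $u(T,\cdot)\le g$,
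$u(t,Y,Z)\ge\limsup_{s\uparrow t}u(s,Y,Z)$ for $t>0$, and, at every point with
$t<T$ and for all $p,\gamma,c$,
\begin{equation}\label{eq:sub}
\cR^{p,\gamma}u(s,Y',Z)\le c(s-t)+o(\ell)\ \text{ for all }(s,Y')
\quad\Longrightarrow\quad c\ge0.
\end{equation}
A functional $v$ with values in $(-\infty,+\infty]$ is a \emph{supersolution}
if it is bounded below by a polynomial in $\|Y\|$, $v(T,\cdot)\ge g$,
$v(t,Y,Z)\le\liminf_{s\uparrow t}v(s,Y,Z)$ for $t>0$, and, at every point with
$t<T$ where $v$ is finite and for all $p,\gamma,c$,
\begin{equation}\label{eq:super}
\cR^{p,\gamma}v(s,Y',Z')\ge c(s-t)-o(\ell)\ \text{ for all }(s,Y',Z')
\quad\Longrightarrow\quad c\le0.
\end{equation}
A \emph{viscosity solution} is a functional that is both.
\end{definition}

These conditions are local and involve no probability. For delay data we
rewrite them in the pointwise form of \eqref{eq:hjb} in
Section~\ref{sec:delay}.

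\begin{definition}
A \emph{Zeno sequence} consists of strictly increasing times $r_j\le T$ and
paths $Z^j\in\cZ$ with $Z^{j+1}\sim_{r_j}Z^j$, such that no $Z\in\cZ$ satisfies
$Z\sim_{r_j}Z^j$ for all $j$. The class $\cZ$ is \emph{complete} if it has no
Zeno sequence. A supersolution $v$ is \emph{proper} if
$v(r_j,Y,Z^j)\to+\infty$ for every Zeno sequence and every $Y\in\cC$.
\end{definition}

For a complete class every supersolution is proper. Among $[0,1]$-valued paths,
the following classes are complete: the measurable paths, the right-continuous
ones, the nondecreasing ones, and those with a given bound on the Lipschitz
constant, on the integral or on the number of switches. The c\`adl\`ag paths,
the continuous paths and the step paths are not complete.

The first lemma connects Definition~\ref{def:visc} with expectations.

\begin{lemma}\label{lem:jets}
Let $u$ be a functional that is finite at $(t,Y,Z)$. For small $h>0$ let
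$\al^h\in\bA(t,Z)$, with path $A$ and state $X$. Suppose that
\[
\Theta_h=u(t+h,X,A)-u(t,Y,Z)+\int_t^{t+h}f(r,X,A)\,dr
\]
are random variables bounded in $L^2$. If
$\cR^{p,\gamma}u\ge c(s-t)-o(\ell)$ along the continuations $(t+h,X,A)$, then
$\bE\Theta_h\ge ch-o(h)$. Likewise, $\cR^{p,\gamma}u\le c(s-t)+o(\ell)$ implies
$\bE\Theta_h\le ch+o(h)$.
\end{lemma}

\begin{proof}
It\^o's formula for $p\cdot\delta+\frac12\delta\cdot\gamma\delta$, together
with (A2), (A3) and \eqref{eq:est}, gives
$\bE\,\cR^{p,\gamma}u(t+h,X,A)=\bE\Theta_h+o(h)$. Moreover $\bE\ell=O(h)$, and
$\bP(\ell>\eta)=O(h^4)$ for each $\eta>0$. By the Cauchy--Schwarz inequality,
the event $\{\ell>\eta\}$ contributes $O(h^2)$ to the expectation. On its
complement use the assumed inequality, and then let $h\to0$ and $\eta\to0$.
\end{proof}

\begin{remark}[Classical solutions]\label{rmk:classical}
Let $\cZ$ be the c\`adl\`ag $\cA$-valued paths. Let $u\in\bC^{1,2}$ be a
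predictable solution of \eqref{eq:hjb} which, together with its derivatives,
has polynomial growth. The functional It\^o formula gives
$\bE\Theta_h=\bE\int_t^{t+h}(\Delta_tu+H)\,dr\ge0$, so $u$ is a subsolution. If
the data are right-continuous in time along constant extensions, the controls
$Z\otimes_ta$ show in the same way that $u$ is a supersolution.
\end{remark}

We need a smooth substitute for the supremum norm. For a continuous path $\xi$
on a compact interval, with last value $x$, let
\[
\Upsilon(\xi)=\frac{(\|\xi\|^2-|x|^2)^3}{\|\xi\|^2}+|x|^4,\qquad
\Upsilon(0)=0.
\]
Let $\nabla\Upsilon$ and $\nabla^2\Upsilon$ be its derivatives in $x$ at fixed
$\|\xi\|$, taken to be zero at $\xi=0$. They are continuous in $(x,\|\xi\|)$,
and on paths of norm at most $2$,
\begin{equation}\label{eq:gauge}
\tfrac18\|\xi\|^4\le\Upsilon(\xi)\le\|\xi\|^4,\qquad
|\nabla\Upsilon(\xi)|+|\nabla^2\Upsilon(\xi)|\le C\|\xi\|^2.
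\end{equation}
Suppose that $\xi'$ extends $\xi$, that $\|\xi'\|\le2$, and that the added
piece stays within distance $r$ of $x$ and ends at $x+\zeta$. Then
\begin{equation}\label{eq:taylor}
\big|\Upsilon(\xi')-\Upsilon(\xi)-\nabla\Upsilon(\xi)\cdot\zeta
-\tfrac12\zeta\cdot\nabla^2\Upsilon(\xi)\zeta\big|\le Cr^3.
\end{equation}
If $\|\xi'\|=\|\xi\|$, this is Taylor's formula, because the third derivatives
in $x$ are bounded. Otherwise, for both paths, the norm exceeds the length of
the last value by at most $2r$. The first summand of $\Upsilon$ and its
derivatives of order $i\le2$ are then $O(r^{3-i})$, while $|x|^4$ is smooth.

The following lemma is the core of the proof. It builds one step of a chain
from a supersolution. For a path $\xi=(\xi^1,\xi^2)$ in $\bR^n\times\bR^n$ that
starts from $0$ at time $t$, let $Y^\xi$ follow $Y$ up to $t$, then
$y_t+\xi^1$, and then stay constant. Given $P\in\cC$ and $Z'\in\cZ$, put
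\[
B_s=\begin{pmatrix}b(s,Y^\xi,Z')\\ b(s,P,Z')\end{pmatrix},\qquad
\Sigma_s=\begin{pmatrix}\sigma(s,Y^\xi,Z')\\ \sigma(s,P,Z')\end{pmatrix}.
\]

\begin{lemma}\label{lem:step}
Let $v$ be a proper supersolution and $R>0$. There are $L,\bar h>0$ with the
following property. Suppose that $v_0=v(t,Y,Z)$ is finite, that
$\|Y_t\|,\|P\|\le R$, and that $0<h\le\bar h\wedge(T-t)$. Then there is a
finitely valued random pair $(\xi,Z')$, with $\xi$ continuous on $[t,t+h]$,
$\xi_t=0$, $\|\xi\|<1$ and $Z'\sim_tZ$, that satisfies \eqref{eq:chain} on
$[t,t+h]$ with ordinary expectations, and
\begin{equation}\label{eq:step}
\bE\Big[v(t+h,Y^\xi,Z')+\int_t^{t+h}f(r,Y^\xi,Z')\,dr\Big]
\le v_0+Lh^2(1+|v_0|).
\end{equation}
\end{lemma}

\begin{proof}
A \emph{node} is a triple $e=(s,\xi,Z')$ with $t\le s\le t+h$ and $Z'\sim_tZ$,
where $\xi$ is continuous on $[t,s]$, $\xi_t=0$, and $|\xi|<1$ on $[t,s)$. It
is \emph{terminal} if $s=t+h$ or $|\xi_s|=1$. We write $e'\succeq e$ if $e'$
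has time at least $s$ and its two paths agree with those of $e$ up to $s$. Put
$v(e)=v(s,Y^\xi,Z')$ and
\begin{align*}
G(e)&=v(e)-v_0+\int_t^sf(r,Y^\xi,Z')\,dr,\\
M^\phi(e)&=\phi(\xi)-\int_t^s\Big(B_r\cdot\nabla\phi(\xi|_{[t,r]})
+\tfrac12\Sigma_r\Sigma_r^T:\nabla^2\phi(\xi|_{[t,r]})\Big)dr.
\end{align*}
Here $\phi$ is any linear combination of $\Upsilon$ and of the monomials of
degree one and two in the last value of $\xi$. Each $M^\phi$ is bounded, and
$G\ge-C(1+|v_0|)$. Constants $C$ depend only on $R$, on the data and on the
lower bound for $v$. We claim that, for every $\phi$,
\begin{equation}\label{eq:claim}
\inf\{G(e)-M^\phi(e):e\text{ terminal}\}\le0.
\end{equation}

\emph{Step 1: a forward variational principle.} Fix $\eps,\eta>0$. Let
$\Phi_0(e)=G(e)-M^\phi(e)-\eps(s-t)$ and $e_0=(t,0,Z)$, so that
$\Phi_0(e_0)=0$. Given $\Phi_j$ and a node $e_j$ with time $r_j$, define for
$e\succeq e_j$
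\[
\Upsilon_j(e)=\Upsilon\big((\xi_r-\xi_{r_j})_{r_j\le r\le s}\big),\qquad
\Phi_{j+1}=\Phi_j+\eta2^{-j}\Upsilon_j.
\]
Since $\Upsilon_j(e_j)=0$, we can choose $e_{j+1}\succeq e_j$ with
\begin{equation}\label{eq:choice}
\Phi_{j+1}(e_{j+1})\le
\min\Big\{\Phi_j(e_j),\ \inf_{e\succeq e_j}\Phi_{j+1}(e)+4^{-j}\Big\}.
\end{equation}
The numbers $\Phi_j(e_j)$ decrease to a finite limit $\lambda\le0$. For
$i\ge j+2$,
\[
\Phi_{j+2}(e_i)\le\Phi_i(e_i)\le\Phi_{j+1}(e_{j+1})\le\Phi_{j+1}(e_i)+4^{-j},
\]
so $\Upsilon_{j+1}(e_i)\le2^{1-j}/\eta$. By \eqref{eq:gauge}, the paths $\xi$
of the nodes $e_j$ are restrictions of one continuous path on $[t,s^*]$, where
$s^*=\lim r_j$.

There is a node $e^*$ with time $s^*$ that follows every $e_j$. This is clear
if $r_j$ is eventually constant. Otherwise, pass to a subsequence with strictly
increasing times. Since $\Phi_0(e_j)\le0$, the values $v(e_j)$ are bounded
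above. As $v$ is proper, the control paths do not form a Zeno sequence, and
this provides the control path of $e^*$.

Left lower semicontinuity of $v$ along $e^*$ gives
$\Phi_j(e^*)\le\liminf_i\Phi_j(e_i)\le\lambda$ for every $j$. Put
$\psi=\sum_j2^{-j}\Upsilon_j$ and $\Phi=\Phi_0+\eta\psi$. Letting $j\to\infty$
here and in \eqref{eq:choice}, we obtain
\begin{equation}\label{eq:min}
\Phi(e^*)\le\lambda\le\Phi(e)\qquad\text{for all }e\succeq e^*.
\end{equation}

\emph{Step 2: $e^*$ is terminal if $\eta$ is small.} Suppose that it is not.
Put
\[
Q=\nabla(\phi-\eta\psi)(e^*),\qquad
\Gamma=\nabla^2(\phi-\eta\psi)(e^*)-\eta\,\mathrm{Id}.
\]
For $e\succeq e^*$ let $\zeta=\xi_s-\xi_{s^*}$ and
$\bar\ell=s-s^*+\sup_{s^*\le r\le s}|\xi_r-\xi_{s^*}|^2$. The derivatives of
$\psi$ are bounded by $C$. Thus \eqref{eq:min} and \eqref{eq:taylor} give
\begin{equation}\label{eq:lift}
\begin{split}
v(e)-v(e^*)-Q\cdot\zeta-\tfrac12\zeta\cdot\Gamma\zeta
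&+\int_{s^*}^s\big(f+B\cdot Q+\tfrac12\Sigma\Sigma^T:\Gamma\big)dr\\
&\ge(\eps-C\eta)(s-s^*)+\tfrac\eta2|\zeta|^2-o(\bar\ell).
\end{split}
\end{equation}
By (A2) and (A3), we may evaluate $f,B,\Sigma$ at the state path stopped at
$s^*$. The remainder is uniform in the control path.

We remove the auxiliary variable $\xi^2$. By \eqref{eq:super} with $p=0$,
$\gamma=0$ and $c=1$, the point underlying $e^*$ has continuations with
$\ell\to0$ along which $\limsup v\le v(e^*)$. Make them into nodes by letting
$\xi^2$ move linearly by a fixed small vector $y$. In the limit,
\eqref{eq:lift} reads, in block notation,
\[
-Q_2\cdot y-\tfrac12y\cdot\Gamma_{22}y\ge\tfrac\eta2|y|^2-o(|y|^2).
\]
Hence $Q_2=0$ and $\Gamma_{22}$ is negative definite. Let
$S=-\Gamma_{22}^{-1}\Gamma_{21}$ and $\gamma=\Gamma_{11}+\Gamma_{12}S$. Then
\[
x\cdot\gamma x=\max_y\ (x,y)\cdot\Gamma(x,y),
\]
with the maximum at $y=Sx$. Applied to the columns of $\Sigma$, this gives
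$\Sigma\Sigma^T:\Gamma\le\sigma\sigma^T:\gamma$.

Now take any continuation with small $\ell$, and make it into a node by letting
the increments of $\xi^2$ be $S$ times those of $\xi^1$. Then
$\bar\ell=O(\ell)$, and \eqref{eq:lift} yields
\[
\cR^{Q_1,\gamma}v\ge(\eps-C\eta)(s-s^*)-o(\ell).
\]
If $C\eta<\eps$, this contradicts \eqref{eq:super}. So $e^*$ is terminal, and
$G(e^*)-M^\phi(e^*)\le\eps h$ by \eqref{eq:min}. This proves \eqref{eq:claim}.

\emph{Step 3: separation.} Let $\mathbf M(e)$ be the vector of the $M^\phi(e)$,
where $\phi$ runs over $\Upsilon$ and the monomials. The origin lies in the
closed convex hull of
\[
\{(\mathbf M(e),r):e\text{ terminal},\ G(e)\le r<\infty\}.
\]
If not, separation gives a vector $\nu$ and a number $\nu_0\ge0$ such that
$\nu\cdot\mathbf M+\nu_0G\ge1$ at all terminal nodes with $G<\infty$. Since $G$
is bounded below, we can increase $\nu_0$ slightly and keep the lower bound
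$1/2$. Dividing by $\nu_0$ then contradicts \eqref{eq:claim}.

So there is a finitely supported law on terminal nodes with
$|\bE\mathbf M|\le h^2$ and $\bE G\le h^2$. The component $\Upsilon$ and
\eqref{eq:gauge} give $\frac18\bE\|\xi\|^4\le h^2+Ch\,\bE\|\xi\|^2$, whence
$\bE\|\xi\|^4\le Ch^2$. The monomials then give the first line of
\eqref{eq:chain}, with the time $s$ of the node in place of $t+h$, because
$\bE\int_t^s|B_r||\xi_r|\,dr\le Ch^{3/2}$. Finally, the event $\{|\xi_s|=1\}$
has probability at most $Ch^2$, which is at most $1/2$ for small $\bar h$.
Condition on its complement, where $s=t+h$. The expectations in
\eqref{eq:chain} change by $O(h^2)$, and the lower bound on $G$ gives
\eqref{eq:step}.
\end{proof}

\begin{theorem}[Verification Theorem]\label{thm:ver}
Let $\cZ\subset L^0$ be any nonempty set and assume \textup{(A1)--(A3)}.
\begin{itemize}
\item[(i)] Every proper supersolution $v$ satisfies $V\le v$.
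\item[(ii)] Every subsolution $u$ satisfies $u\le V$.
\item[(iii)] $V$ is a subsolution, and it is the pointwise infimum of the
proper supersolutions. It is a viscosity solution if and only if
$s\mapsto V(s,Y,Z)$ is left-continuous for every $(Y,Z)$.
\item[(iv)] The inequality $u\le v$ holds for every subsolution $u$ and every
supersolution $v$ if and only if $\cZ$ is complete. In that case every
viscosity solution equals $V$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $(t,Y,Z)$ with $t<T$ and $v(t,Y,Z)<\infty$, and let $R>\|Y\|+2$.
Enlarging $K$ and $m$, we may assume that $v(s,Y',Z')\ge-K(1+\|Y'\|)^m$. Given
$\kappa$ and a fine partition $\pi$, we build a chain step by step, starting
from $(Y,Y,Z)$.

As long as $\|X_{t_i}\|\le R-1$, draw the increments of $(X,\widetilde X)$ and
a new control path by Lemma~\ref{lem:step}, with
$P=\Pi_RI_{t_i}\widetilde X$. Only finitely many histories occur, and $v$ is
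finite at each of them. Let $\theta$ be the first $t_i$ with
$\|X_{t_i}\|>R-1$, or $T$ if there is none. After $\theta$, keep the control
path, and let $X$ and $\widetilde X$ solve the truncated and the frozen
truncated equations, driven by one independent Brownian motion. Let $A$ be the
final control path.

Since $\|X_\theta\|\le R$, truncation does not affect the coefficients of $X$
before $\theta$. We therefore have a chain for the truncated data, whose
constant does not depend on $\pi$ or $\kappa$. Put
\[
c_i=\bE\Big[v(t_i\wedge\theta,X,A)+\int_t^{t_i\wedge\theta}f(s,X,A)\,ds\Big].
\]
As $v$ is bounded below on the ball of radius $R$, \eqref{eq:step} gives
$c_{i+1}\le c_i+Lh_i^2(c_i+C_R)$. Hence $c_N\le v(t,Y,Z)+O(|\pi|)$.

Choose the constant $K'$ in $g^R$ large, independently of $R$. Then
\[
v(\theta,X,A)\ge g^R(X,A)+\int_\theta^Tf^R(s,X,A)\,ds.
\]
For $\theta=T$ this is the terminal condition. For $\theta<T$ it holds because
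$g^R$ then contains the full penalty $-K'R^m$, while the other terms are
bounded, in the needed direction, by a constant times $R^m$. With $\kappa$ as
in Lemma~\ref{lem:chain} and $|\pi|$ small, that lemma and \eqref{eq:trunc}
give
\[
v(t,Y,Z)+O(|\pi|)\ge V^{R,\pi}(t,Y,Z)-\eps\ge V(t,Y,Z)-\eps_R-\eps.
\]
Let $|\pi|\to0$, then $\eps\to0$, then $R\to\infty$.

(ii) We show that $u\le V^\pi$ by backward induction. Suppose that this holds
at $t_{i+1}$, and fix $Z'$. Consider the problem with horizon $t_{i+1}$, class
$\{Z'\}$, running cost $-f$ and terminal cost $-V^\pi(t_{i+1},\cdot,Z')$. This
class is complete, and $-u$ is a supersolution by \eqref{eq:sub}. By (i),
$u(t_i,Y,Z')$ is at most the expectation in \eqref{eq:rec}. Taking the infimum
over $Z'\sim_{t_i}Z$ completes the induction. Now use
Theorem~\ref{thm:dpp}(i).

(iii) By \eqref{eq:det}, \eqref{eq:est} and regularity, $V$ is upper
semicontinuous from the left along each path. Inequality \eqref{eq:det} also
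gives $\bE\Theta_h\ge0$ for the deterministic control $Z$, so \eqref{eq:sub}
follows from Lemma~\ref{lem:jets}. For a simple $h^2$-optimal control,
Theorem~\ref{thm:dpp}(ii) with the times $t+h$ and $T$ gives
$\bE\Theta_h\le h^2$. So $V$ satisfies \eqref{eq:super} as well. Thus $V$ is a
subsolution, and it is a supersolution exactly when it is left-continuous along
paths.

For a finite nonempty $F\subset\cZ$, let $V^F$ be the value functional of the
class $F$. Define $v^F(t,Y,Z)=V^F(t,Y,Z')$ if $Z\sim_tZ'$ for some $Z'\in F$,
and $v^F(t,Y,Z)=+\infty$ otherwise. The lower bound and the terminal condition
are clear. Since $V^F$ satisfies \eqref{eq:super} for the class $F$, so does
$v^F$ for the class $\cZ$.

Given $(t,Z)$, for $s<t$ close to $t$ every $Z'\in F$ with $Z'\sim_sZ$
satisfies $Z'\sim_tZ$. So either $v^F(s,Y,Z)=v^F(t,Y,Z)=+\infty$, or, by
Theorem~\ref{thm:dpp},
\[
v^F(s,Y,Z)=\bE\Big[v^F(t,X^{s,Y,Z},Z)+\int_s^tf(r,X^{s,Y,Z},Z)\,dr\Big]
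\xrightarrow[s\uparrow t]{}v^F(t,Y,Z).
\]
Along a Zeno sequence $v^F$ is eventually infinite. Otherwise one element of
$F$ would agree with $Z^j$ up to $r_j$ for infinitely many $j$, and hence for
all $j$. Thus $v^F$ is a proper supersolution. If $F$ is the range of a simple
$\eps$-optimal control at $(t,Y,Z)$, then $v^F\le V+\eps$ at that point.
Together with (i), this proves (iii).

(iv) If $\cZ$ is complete, apply (i) and (ii). Conversely, let $(r_j,Z^j)$ be a
Zeno sequence and $r^*=\lim r_j$. Put
\[
\cN=\{(s,Z):s\le r_j\text{ and }Z\sim_sZ^j\text{ for some }j\}.
\]
By (A1), the paths $Z^j$ define coefficients and a running cost $f^*$ on
$[0,r^*)$. Let $X$ solve the corresponding equation from $(s,Y)$, and let $M$
be a constant. Define $v(s,Y,Z)=\bE\int_s^{r^*}f^*(r,X)\,dr-M$ if
$(s,Z)\in\cN$, and $v=+\infty$ otherwise. In particular $v(T,\cdot)=+\infty$.

On $\cN$, the functional $v$ is left-continuous along paths, and
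$\bE\Theta_h=0$ for the control $Z^j$ with $j$ large and $h$ small. So
\eqref{eq:super} holds. Next, suppose that $(s,Z)\in\cN$ for times $s$
increasing to $t$. Then $t\le r^*$, and the Zeno property excludes $t=r^*$. It
follows that $(t,Z)\in\cN$, which gives left lower semicontinuity outside
$\cN$. Hence $v$ is a supersolution. For large $M$ it is smaller than the
subsolution $V$ at a point with time $0$.
\end{proof}

\begin{remark}\label{rmk:sharp}
The proofs of (i) and (ii) at time $t$ use the semisolution properties only on
$[t,T]$. Also, the description of $V$ as an infimum in (iii) cannot be replaced
by an existence statement. Take $\cZ=L^0$, $b=\sigma=f=0$ and $g=1_{\{Z=0\}}$.
Then $V=0$ before $T$, so $V$ is not left-continuous at $T$, and by (iii) and
(iv) there is no viscosity solution.
\end{remark}

Existence does hold if what the control does during a short time has a small
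effect.

\begin{proposition}\label{prop:exist}
Assume \textup{(A1)--(A3)}, and let $\cZ$ be stable under the operations
$\otimes_t$. Write $\varphi=(b,\sigma,f)$. Suppose that, for all $t>0$, $Y$ and
$Z$,
\[
\omega_s(Y)=\sup_{Z'\sim_sZ}\Big\{\int_t^T
|\varphi(r,Y,Z')-\varphi(r,Y,Z\otimes_tZ')|^2dr
+|g(Y,Z')-g(Y,Z\otimes_tZ')|^2\Big\}
\]
tends to $0$ as $s\uparrow t$. Then $V$ is a viscosity solution. If $\cZ$ is
complete, it is the only one.
\end{proposition}

\begin{proof}
Let $\al\in\bA(s,Z)$ be simple and put $\al'=Z\otimes_t\al\in\bA(t,Z)$. Let
$X=X^{s,Y,\al}$ and $X'=X^{t,Y,\al'}$. By Gronwall's lemma,
\[
\bE\|X-X'\|^2\le C\,\bE\big[\|X_t-Y_t\|^2+\omega_s(X)\big].
\]
The functions $\omega_s$ form a regular family, so they tend to $0$ uniformly
on compact sets. By \eqref{eq:est}, the laws of $X$ are tight and have bounded
moments. Hence $\bE\omega_s(X)\to0$, and then $J(t,Y,\al')-J(s,Y,\al)\to0$,
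uniformly in $\al$. Thus $V(t,Y,Z)\le\liminf_{s\uparrow t}V(s,Y,Z)$, and
Theorem~\ref{thm:ver} applies.
\end{proof}

\subsubsection{Delays in the Control}\label{sec:delay}

Let $\cA\subset\bR^k$ be compact, and let $\cZ$ be the class of
right-continuous $\cA$-valued paths on $[0,T)$, extended by $0$ to negative
times. Let $g=g(Y)$ and, for $\varphi=b,\sigma,f$,
\begin{equation}\label{eq:delay}
\varphi(s,Y,Z)=\varphi_0\Big(s,Y_s,z_s,z_{s-\tau_1},\dots,z_{s-\tau_l},
\int_{(0,T]}z_{s-r}\,\mu(dr)\Big).
\end{equation}
Here $\varphi_0$ is continuous, the $\tau_i$ are positive, and $\mu$ is a
finite signed measure. At a given point and for given $p,\gamma$, abbreviate
$H(a)=H(t,Y,Z\otimes_ta,p,\gamma)$ and
\[
\mathcal Du(s,Y',Z')=u(s,Y',Z')-u(t,Y,Z)-p\cdot\delta
-\tfrac12\delta\cdot\gamma\delta.
\]
The two conditions below are the two inequalities in \eqref{eq:hjb}, with
$q(a)$ in the role of $\Delta_tV(Y_t,Z_t^{a-z_t})$.

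\begin{corollary}\label{cor:delay}
Assume \eqref{eq:delay}, \textup{(A2)} and \textup{(A3)}. Then $V$ is the only
functional $u$ that has polynomial growth, is left-continuous along paths,
equals $g$ at time $T$, and satisfies the following at every point with $t<T$,
for all $p,\gamma$ and all continuous $q:\cA\to\bR$.
\begin{itemize}
\item[(a)] If $a\in\cA$ and
$\mathcal Du(s,Y',Z\otimes_ta)\le q(a)(s-t)+o(\ell)$, then $q(a)+H(a)\ge0$.
\item[(b)] If $\mathcal Du(s,Y',Z')\ge\int_t^sq(z'_r)\,dr-o(\ell)$ for all
continuations, then $\min_{a\in\cA}\{q(a)+H(a)\}\le0$.
\end{itemize}
Moreover, $V(t,Y,Z)$ is the same whether the $\cA$-valued controls used after
$t$ are step processes, c\`adl\`ag, right-continuous, or only progressively
measurable.
\end{corollary}

\begin{proof}
By Fubini's theorem, the control arguments of $\varphi_0$ depend on $Z$ in a
Lipschitz way from $L^1$ to $L^1$. They stay in a compact set. So for each $Y$
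the map $Z\mapsto\varphi(\cdot,Y,Z)$ is uniformly continuous from the
measurable $\cA$-valued paths, with the $L^1$ distance, to $L^2$. The class
$\cZ$ is complete and stable under concatenation. By
Proposition~\ref{prop:exist}, $V$ is the unique viscosity solution.

Take a simple control with measurable paths. Replace each of its finitely many
pieces on the intervals $[t_i,t_{i+1})$ by an $L^1$-close step path, using the
same replacement for equal pieces. The result is a simple control, and its cost
is close to the original one by Gronwall's lemma and dominated convergence.
With Theorem~\ref{thm:dpp}(i), this proves the last assertion.

Since $Z$ is right-continuous and $|\mu|((0,r])\to0$ as $r\downarrow0$, we
have, uniformly in $Z'\sim_tZ$,
\[
\int_t^sH(r,Y_t,Z',p,\gamma)\,dr=\int_t^sH(z'_r)\,dr+o(s-t).
\]
Thus (b) is equivalent to \eqref{eq:super}: take $q=c-H$ in one direction and
$c=\min(q+H)$ in the other. In the same way, (a) is \eqref{eq:sub} at the paths
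that are constant just after $t$. So $V$ satisfies (a) and (b).

If $u$ has all the listed properties, then $u\ge V$ by
Theorem~\ref{thm:ver}(i). Also, $u$ is a subsolution on $[t,T]$ for the class
of step continuations of $Z$ after $t$. By Theorem~\ref{thm:ver}(ii) and
Remark~\ref{rmk:sharp}, $u(t,Y,Z)$ is at most the value of that class, which is
$V(t,Y,Z)$.
\end{proof}

For the data \eqref{eq:delay}, the last assertion answers the question in
\cite{Sap} of whether restricting to c\`adl\`ag controls changes the value.
That restriction does, however, destroy uniqueness for the equation, even among
smooth solutions.

\begin{proposition}\label{prop:zeno}
Let $\cA=[0,1]$ and $b=\sigma=f=g=0$. On c\`adl\`ag paths, \eqref{eq:hjb} has a
bounded predictable solution $u\in\bC^{1,2}$ different from $V=0$.
\end{proposition}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $0$ on $[0,1/4]$ and to
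$1$ on $[1/2,\infty)$. For a real c\`adl\`ag path, with $z_{0-}=0$, put
$c_s=\chi(|z_s-z_{s-}|)$ and $\nu_s=\sum_{r\le s}c_r$. Define
\[
\beta(Z_t)=\min\Big\{1,\ \sum_{s\le t}c_s
\Big(1-\frac{(t-s)e^{\nu_s}}{T}\Big)^+\Big\}.
\]
In a small $d_\Lambda$-neighbourhood of a path, only its finitely many jump
times of size above $1/8$ contribute to these sums. So $\beta$ is
$d_\Lambda$-continuous. For every path,
\[
\int_0^T\beta(Z_t)\,dt\le\frac T2\sum_sc_se^{-\nu_s}
\le\frac T2\int_0^\infty e^{-x}\,dx=\frac T2.
\]
Let
\[
\varrho(Z_t)=\Big(\frac T2-\int_0^t(1-\beta(Z_s))\,ds\Big)^+,\qquad
u(Y_t,Z_t)=-\varrho(Z_t)^2.
\]
Then $u$ is bounded, predictable and $d_\Lambda$-continuous. It equals $-T^2/4$
at time $0$ and vanishes at time $T$. Its space derivatives are zero, and
$\Delta_tu=2\varrho(1-\beta)$ is bounded, continuous and nonnegative. One of
$a\in\{0,1\}$ satisfies $|a-z_{t-}|\ge1/2$, and then $\beta(Z_t^{a-z_t})=1$.
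Hence $\inf_a\Delta_tu(Y_t,Z_t^{a-z_t})=0$.
\end{proof}

\subsection{Stochastic Differential Games}\label{sec:games}

The converse part of Theorem~\ref{thm:ver} makes verification of equilibria
necessary as well as sufficient. Consider finitely many players. Player $i$
chooses a path in a class $\cZ^i$ and pays the costs $f^i,g^i$, and the data
may depend on the paths of all players. A closed-loop profile is a family of
nonanticipative maps $\phi^i:\cC\to\cZ^i$. Substituting $\phi^j(Y)$ for the
path of each player $j\ne i$ gives the control problem of player $i$. The
profile is a \emph{Nash equilibrium} from $(0,Y)$ if no player can lower their
cost by using another admissible control in that problem.

\begin{corollary}
Suppose that the problem of each player satisfies \textup{(A1)--(A3)}. Suppose
also that the closed-loop equation from $(0,Y)$ has a solution $X^*$ for which
the controls $\phi^i(X^*)$ are admissible, and let $J^i$ be their costs. Then
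the profile is a Nash equilibrium if and only if, for each $i$, the problem of
player $i$ has a subsolution $u^i$ with $u^i(0,Y,\cdot)\ge J^i$.
\end{corollary}

\begin{proof}
The profile is an equilibrium exactly when $J^i\le V^i(0,Y,\cdot)$ for each
$i$, where $V^i$ is the value functional of player $i$. By
Theorem~\ref{thm:ver}, $V^i$ is the largest subsolution.
\end{proof}

\section{Conclusions}

Under (A1)--(A3), the HJB equation determines the value functional whatever the
dependence on the control path and whatever the constraints on that path. The
only obstruction to comparison is an accumulation of decisions that leads out
of the admissible class. It is absent for measurable and for right-continuous
controls, and present for c\`adl\`ag ones.

Two extensions are not covered. Unbounded actions with coercive costs would
require versions of Lemmas~\ref{lem:chain} and~\ref{lem:step} without uniform
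bounds on the coefficients. Zero-sum games would require a replacement for the
mollification in Lemma~\ref{lem:chain}, which relies on the Hamiltonian being
an infimum of affine functions.

\begin{thebibliography}{99}

\bibitem{BCFP} E.~Bandini, A.~Cosso, M.~Fuhrman and H.~Pham, Backward SDEs for
optimal control of partially observed path-dependent stochastic systems: a
control randomization approach, \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{BS} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal
Control: The Discrete-Time Case}, Academic Press, 1978.

\bibitem{BP} J.~M. Borwein and D.~Preiss, A smooth variational principle with
applications to subdifferentiability and to differentiability of convex
functions, \emph{Trans. Amer. Math. Soc.} 303 (1987).

\bibitem{CF} R.~Cont and D.-A. Fourni\'e, Change of variable formulas for
non-anticipative functionals on path space, \emph{J. Funct. Anal.} 259 (2010).

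\bibitem{CGRR} A.~Cosso, F.~Gozzi, M.~Rosestolato and F.~Russo, Path-dependent
Hamilton-Jacobi-Bellman equation: uniqueness of Crandall-Lions viscosity
solutions, arXiv:2107.05959.

\bibitem{deF} F.~de Feo, Stochastic optimal control problems with delays in the
state and in the control via viscosity solutions and applications to optimal
advertising and optimal investment problems, arXiv:2308.14506.

\bibitem{Dup} B.~Dupire, Functional It\^o calculus, \emph{Quant. Finance} 19
(2019).

\bibitem{ET} N.~El Karoui and X.~Tan, Capacities, measurable selection and
dynamic programming. Part II: application in stochastic control problems,
arXiv:1310.3364.

\bibitem{FV} W.~H. Fleming and D.~Vermes, Convex duality approach to the
optimal control of diffusions, \emph{SIAM J. Control Optim.} 27 (1989).

\bibitem{GM} F.~Gozzi and F.~Masiero, Stochastic optimal control with delay in
the control II: verification theorem and optimal feedbacks, arXiv:1607.06508.

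\bibitem{Kec} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer,
1995.

\bibitem{Kel} C.~Keller, Mean viability theorems and second-order
Hamilton-Jacobi equations, arXiv:2208.13276.

\bibitem{KS} R.~V. Kohn and S.~Serfaty, A deterministic-control-based approach
to fully nonlinear parabolic and elliptic equations, \emph{Comm. Pure Appl.
Math.} 63 (2010).

\bibitem{Kry} N.~V. Krylov, Approximating value functions for controlled
degenerate diffusion processes by using piece-wise constant policies,
\emph{Electron. J. Probab.} 4 (1999).

\bibitem{KD} H.~J. Kushner and P.~Dupuis, \emph{Numerical Methods for
Stochastic Control Problems in Continuous Time}, 2nd ed., Springer, 2001.

\bibitem{LP} P.-L. Lions and B.~Perthame, Remarks on Hamilton-Jacobi equations
with measurable time-dependent Hamiltonians, \emph{Nonlinear Anal.} 11 (1987).

\bibitem{Luk} N.~Yu. Lukoyanov, On viscosity solution of functional
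Hamilton-Jacobi type equations for hereditary systems, \emph{Proc. Steklov
Inst. Math.} 259, Suppl.~2 (2007).

\bibitem{Moon} J.~Moon, State and control path-dependent stochastic zero-sum
differential games: viscosity solutions of path-dependent
Hamilton-Jacobi-Isaacs equations, arXiv:1911.00315.

\bibitem{Sap} Y.~F. Saporito, Stochastic control and differential games with
path-dependent influence of controls on dynamics and running cost, \emph{SIAM
J. Control Optim.} 57 (2019); arXiv:1611.00589.

\bibitem{Zhou} J.~Zhou, Viscosity solutions to second order path-dependent
Hamilton-Jacobi-Bellman equations and applications, \emph{Ann. Appl. Probab.}
33 (2023); arXiv:2005.05309.

\end{thebibliography}

\end{document}
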